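# The Parallel Cost of Lazy Matching for Merge Sort in Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The concurrent goal-based semantics of Lam and Sulzmann executes Constraint Handling Rules by lazy matching: a goal applies a match as soon as it finds one. We determine what this costs on the two-rule merge sort program that they use to illustrate concurrency. We consider schedulers that learn about the $n$ keys only by testing guards, with one test per thread and step. If a successful test may be left unapplied, $p$ threads sort in $O((n/p+1)\log n)$ steps. If every successful test is applied, every scheduler needs $\Omega(n/p^{1/3}+n^{3/4})$ expected steps on random input, and some scheduler attains this bound up to polylogarithmic factors. Even with unlimited threads and no charge for failed tests, lazy matching needs $\Omega(n^{2/3})$ expected steps.

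## 1 Introduction

Constraint Handling Rules (CHR) rewrite a multiset of constraints, and rule applications that do not compete for a constraint can run together. Lam and Sulzmann (2011) turn this observation into an execution scheme. Several goals search a shared store for partners, and each applies the first match that it finds. They prove that the scheme is sound and fires rules exhaustively. After comparing it with the eager matching of production rule systems, they recommend it for parallel implementations.

Their results describe the derivations that the semantics permits. They leave open whether lazy matching can find the short ones. We show that it cannot, even for their own merge sort example.

We count concurrent steps and allow a central scheduler with unlimited computing power. Its only access to the keys is through guard tests, and each of $p$ threads makes at most one test per step. The scheduler is *lazy* if it applies every test that succeeds. Our results for the merge sort program are these:

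- Without laziness, $O((n/p+1)\log n)$ steps suffice.
- Every lazy scheduler needs $\Omega(n/p^{1/3}+n^{3/4})$ expected steps on random input. A bound of $\Omega(n^{2/3})$ remains if failed tests are free, as they are in the semantics itself.
- Some lazy scheduler takes $\tilde O(n/p^{1/3}+n^{3/4})$ expected steps, where $\tilde O$ hides powers of $\log n$.

Up to logarithms, the best lazy speed-up is therefore the cube root of the number of threads, and it stops growing at $n^{3/4}$ threads.

Section 2 explains the ideas and Section 3 defines the model. Section 4 states the results. Section 5 covers related work, Section 6 concludes, and Section 7 contains the proofs.

## 2 Overview

### 2.1 Merge Sort and Concurrency

The program is

$$
\begin{array}{l}
merge1\ @\ Leq(x,a)\ \backslash\ Leq(x,b)\iff a<b\mid Leq(a,b)\\
merge2\ @\ Merge(l,a),\,Merge(l,b)\iff a<b\mid Leq(a,b),\,Merge(l+1,a).
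\end{array}
$$

It starts from goals $Merge(1,e)$ for $n$ elements with distinct keys, where $n\ge2$ is a power of two.

Read $Leq(x,a)$ as "$x$ is the parent of $a$". Read $Merge(l,a)$ as "$a$ is a child of a dummy root $\bot$", whose key is $-\infty$. Both rules then perform a *link*: they take siblings $a<b$ and move $b$ beneath $a$. Children of $\bot$ can be linked only if their levels $l$ agree. The program ends when the tree is the sorted path.

The elements $0,\dots,7$ can be sorted in five concurrent rounds of links. We write $ab$ for moving $b$ beneath $a$.

| Rule | Concurrent links |
|---|---|
| $merge2$ | 01, 23, 45, 67 |
| $merge2$ | 02, 46 |
| $merge2$ | 04 |
| $merge1$ | 24 |
| $merge1$ | 12, 34, 56 |

The same pattern sorts $n$ elements in $2\log_2 n-1$ rounds. It depends on pairing close keys at the start. Had we paired each element of the lower half with one of the upper half, every continuation would give a derivation of at least $n/2$ steps (Lemma 1).

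### 2.2 Learning from Failed Matches

A lazy scheduler must therefore pair close keys before it has sorted anything. It can learn from failures: if the test $a<b$ fails, both elements remain available, and $a$ is known to be the larger.

The following heuristic explains the exponents. To finish in $T$ steps with keys in $[0,1]$, the first pairs must have average gap at most about $\delta=T/n$. A test that is unlikely to produce a larger gap succeeds with probability about $\delta^2$. So about $n^3/T^2$ tests are needed, and $pT\ge n^3/T^2$ gives the cube root.

Moreover, such tests need elements about which something has already been learned. We show that only $O(T)$ such elements can be kept available at a time. This limits the useful threads to $O(T)$, and $T^2\ge n^3/T^2$ gives $n^{3/4}$.

## 3 Goal-Based Execution and Its Cost

We recall the part of the semantics of Lam and Sulzmann that this program uses. A state consists of goals and a store.

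- (Activate) makes a goal active and stores a copy of it.
- (Simplify) and (Propagate) apply a rule to an active goal and stored partners. The rule body becomes new goals.
- (Drop) removes an active goal that has no match.

A *concurrent step* performs one transition for each of several goals, provided that no constraint simplified by one transition is used by another. In particular, an element that is moved takes part in no other link of that step. A derivation is *complete* if it leads from the initial goals to a state without goals. The tree of a state is formed by its stored constraints and its unactivated goals.

**Definition 1 (Test).** In a test, an active goal picks one stored partner, assigns the two constraints to the heads of a rule whose patterns they match, and evaluates the guard.

**Definition 2 (Scheduler).** A scheduler with $p$ threads is a possibly randomized procedure that builds a complete derivation. It sees the names of elements and the outcomes of tests, but not the keys. In each step it lets at most $p$ distinct goals perform one action each: an activation, a drop or a test.

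The actions of a step are chosen in sequence, with knowledge of earlier outcomes. A test is permitted only if its link would not conflict with a link already applied in that step. A link is applied only on a successful test in the same step.

**Definition 3 (Lazy Scheduler).** A scheduler is lazy if it applies the link of every successful test. It has *free search* if, in one step, a goal may make any number of tests up to its first success.

Whether (Drop) applies reveals nothing about the keys, since every candidate partner matches in one of the two orientations.

A *random input* has its keys in uniformly random order. We may take the keys $X_u$ to be independent and uniform in $[0,1]$. A scheduler can rename the elements at random, so upper bounds for random input hold in expectation for every input. We write $T$ for the number of steps.

## 4 Bounds for Lazy Matching

### 4.1 Discussion

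**What the scheduler may do.** It may suspend goals, choose their partners and share all outcomes among the threads. Its own computation is not charged. The lower bounds thus do not depend on an activation order or a search order. Our upper bounds do not use adaptivity within a step: simultaneous tests are fixed in advance and involve disjoint constraints.

**What it may not do.** It cannot compare keys outside the guards, for example by keeping an index ordered by key. A lazy scheduler also cannot use the outcome of a match that loses a race and is rolled back. If a thread treats that event exactly like a failed test, the model covers it: the scheduler simply omits the test.

The following theorem is the baseline. It shows that the semantics itself is no obstacle.

**Theorem 1 (Execution without Laziness).** There is a scheduler with $p$ threads, which leaves some successful tests unapplied, such that $T=O((n/p+1)\log n)$ on every input.

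### 4.2 Lower Bounds

**Definitions.** An element $u$ is *single* while $Merge(1,u)$ is present. Any test involving a single element is a test of $merge2$ on two single elements. We call it a *probe* $(u,v)$ if it asks whether $X_u<X_v$. Applying a successful probe forms a *pair* with *gap* $X_v-X_u$. Let $\Gamma$ be the sum of the $n/2$ gaps.

**Lemma 1 (Crossings).** Consider a complete derivation of $T$ steps and a threshold $\theta$ that is not a key. At most $T$ elements below $\theta$ ever have a child above $\theta$. Consequently $\Gamma\le T$.

For the next two lemmas, fix a deterministic lazy scheduler, with or without free search, and a random input. A *history* is the list of tests made so far, with their outcomes. A *stopping time* is a point in the run determined by the history up to that point.

For a single element $u$, let $lo(u)$ be the largest $X_v$ such that a probe $(u,v)$ has failed, or $0$ if there is none. Let $hi(u)$ be the smallest $X_v$ such that a probe $(v,u)$ has failed, or $1$ if there is none. Put $I(u)=(lo(u),hi(u))$ and $\eta=1/20$.

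A single element is *biased* if $|I(u)|\le1-\eta$. A probe $(u,v)$ is *critical* if it is the first probe between $u$ and $v$ in either direction, and just before it both $|I(u)|$ and $|I(v)|$ lie in $[\eta,1-\eta]$.

At a stopping time $\tau$, let $B_\tau$ be the number of biased elements. Let $M_\tau$ and $Q_\tau$ count the pairs and the critical probes so far.

**Lemma 2 (Few Biased Elements).** For every stopping time $\tau$, we have $\mathbb E B_\tau\le40\,\mathbb E\Gamma$.

**Lemma 3 (Many Critical Probes).** For every stopping time $\tau$ and $0<\delta\le1/40$,
$$\mathbb E M_\tau\le \frac n4+\frac{3\,\mathbb E\Gamma}{\delta}+400\,\delta^2\,\mathbb E Q_\tau .$$

Lemmas 1 and 3 force a fast scheduler to make many critical probes. Lemma 2 limits how many it can make.

**Theorem 2 (Lower Bounds).** There is an absolute constant $c>0$ such that the following hold on random input.

1. Every lazy scheduler with $p$ threads has $\mathbb ET\ge c\,(n/p^{1/3}+n^{3/4})$.
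2. Every lazy scheduler with free search and any number of threads has $\mathbb ET\ge c\,n^{2/3}$.
3. In both cases, the total number $N$ of tests satisfies $(\mathbb ET)^2\,\mathbb EN\ge c\,n^3$.

By part 3, a lazy scheduler that keeps to the $O(n\log n)$ tests of sequential merge sort needs $\Omega(n/\sqrt{\log n})$ expected steps.

### 4.3 A Nearly Optimal Lazy Scheduler

**Theorem 3 (Upper Bound).** For every $p$, some randomized lazy scheduler with $p$ threads has $\mathbb ET=\tilde O(n/p^{1/3}+n^{3/4})$.

We send batches of elements past each other in opposite directions. One kind of batch tends to lose its small keys and the other its large keys. The place where a pair forms then indicates where its keys lie.

**Parameters.** For a sufficiently large constant $C$, put
$$h=\lfloor\min(p^{1/3},n^{1/4})\rfloor,\qquad L=\lceil C\ln n\rceil,\qquad q=hL,\qquad K=hq.$$
We aim for $\tilde O(n/h)$ steps. Sequential merge sort achieves this if $h<10$, so assume that $h\ge10$ and that $n$ is large. In this subsection and its proofs, the keys are rescaled to $[0,h]$.

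Activate all goals. Form batches $U_1,\dots,U_m,V_1,\dots,V_m$ of $K$ elements each, where $m=\lfloor n/(2K)\rfloor$, and set the remaining elements aside. An element is *live* until it is paired or set aside.

**Stages.** In stage $t$, batch $U_i$ has position $3+(t-i)$ and batch $V_i$ has position $h-3-(t-i)$. A batch takes part while its position lies in $\{3,\dots,h-3\}$, and it loses exactly $q$ live elements in each such stage.

Two batches at the same position *meet*. A batch without a partner sets $q$ elements aside. After its last stage, a batch sets its remaining $5q$ elements aside.

**Meetings.** A meeting of $U$ and $V$ makes independent uniform *draws* $(u,v)$ from the full product $U\times V$. A draw is executed as a probe if both elements are live, and is ignored otherwise.

Draws come in rounds. After $j$ draws in the meeting, the next round has $\lfloor j/q\rfloor+1$ draws. The meeting ends after the first round that brings its number of pairs to at least $q-L$. We will show that this number is unlikely to exceed $q$. Each batch then sets aside at most $L$ elements to make its loss exactly $q$.

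**Intervals.** The *radius* of a batch at the start of a stage is the least $W\in\{1,2,4,\dots\}$ such that either the batch has taken part in fewer than $W$ stages, or its last $W$ stages contained more than $hKL/W$ of its draws.

A pair formed at position $s$ receives the interval $[s-3r,s+3r]\cap[0,h]$, where $r$ is the larger radius of the two batches. After the last stage, the elements set aside are paired arbitrarily and receive the interval $[0,h]$.

Below, "with high probability" means with probability $1-O(n^{-2})$.

**Lemma 4 (Pairing).** With high probability, no meeting forms more than $q$ pairs, $O(nL/h)$ elements are set aside, and all pairs are formed in $\tilde O(n/h)$ steps.

**Lemma 5 (Locating the Pairs).** With high probability, the interval of every pair contains both of its keys, and each point lies in the intervals of $\tilde O(n/h)$ pairs.

**Lemma 6 (Finishing).** Given intervals with the two properties in Lemma 5, a lazy scheduler completes the derivation in $\tilde O(n/h)$ steps.

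## 5 Related Work

### 5.1 CHR and Production Rule Systems

Lazy matching comes from Miranker et al. (1990), who studied it as an alternative to the eager RETE algorithm (Forgy 1982). Sulzmann and Lam (2008) implement it for parallel CHR, and Lam and Sulzmann (2011) supply the semantics. Frühwirth (2018) surveys later work.

The closest study is that of Frühwirth and Gall (2018), who count parallel steps experimentally under several execution strategies. For a one-rule variant of merge sort, they observe about $n$ steps with unbounded processors. We know of no earlier lower bound that applies to all lazy schedulers.

### 5.2 Sorting by Links

The link is the basic operation of pairing heaps (Fredman et al. 1986). Similar local rules turn graphs into sorted lists in self-stabilizing networks (Onus et al. 2007), and Gall et al. (2014) analyse their best-case and worst-case parallel time. In that setting nodes can read the keys of their neighbours, so a comparison does not force a link.

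### 5.3 Matching with Commitment

The rule that a successful probe forces a pair is known from stochastic matching (Chen et al. 2009), where edges are present independently. Here the outcomes come from a hidden order, so one failure carries information about other probes.

First Fit bin packing shows the same effect, and it suggested our use of failed tests in Section 4.3. Its expected waste on uniform items is $\Theta(n^{2/3})$ (Shor 1986; Coffman et al. 1997). That result concerns one fixed probing order, whereas the exponent $2/3$ in Theorem 2 holds for every adaptive order. Our proofs do not use these results.

## 6 Conclusion

For the CHR merge sort program, with keys accessible only through guards, we have determined the best expected running time of lazy matching up to logarithmic factors for every number of threads. With unlimited threads it is about $n^{3/4}$ steps. The same semantics allows $O(\log n)$ steps once a scheduler may decline a match.

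With free search, our bounds leave a gap between $\Omega(n^{2/3})$ and $\tilde O(n^{3/4})$. Closing it remains open.

## 7 Proofs

### 7.1 Execution without Laziness

**Proof of Theorem 1.** Sorting networks of depth $O(\log n)$ exist (Ajtai et al. 1983). Activate all goals and evaluate such a network by probes, applying none of them. This takes $O((n/p+1)\log n)$ steps. Name the elements $0,\dots,n-1$ by rank, and let $n=2^k$.

For $j=0,\dots,k-1$, use $merge2$ to move $x+2^j$ beneath $x$ for all multiples $x$ of $2^{j+1}$. Every odd multiple $b$ of $2^j$ now has parent $b-2^j$.

Then, for $j=k-1,\dots,1$, use $merge1$ to move every positive multiple $b$ of $2^j$ beneath $b-2^{j-1}$. By induction, $b$ has parent $b-2^j$ before this round. So does $b-2^{j-1}$, which $merge1$ has not yet moved. The two are therefore siblings.

At the end every $b>0$ has parent $b-1$. Each of the $2k-1$ rounds consists of disjoint links. It takes $O(n/p+1)$ steps, including activations, and all goals can be dropped within the stated total. ∎

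### 7.2 Lower Bounds

**Proof of Lemma 1.** Assume that there are elements on both sides of $\theta$. Let $\mu$ be the largest element below $\theta$, and call the elements above $\theta$ *high*. Number the states $0,\dots,T$. Keys increase along every path from $\bot$, and an ancestor remains an ancestor forever.

For a high element $y$, let $\ell_y(t)$ be the lowest common ancestor of $y$ and $\mu$ in state $t$. Then $\ell_y(0)=\bot$ and $\ell_y(T)=\mu$.

*Claim: $\ell_y(t+1)$ is either $\ell_y(t)$ or a child of it in state $t+1$.*

Let $x=\ell_y(t)$. The case $x=\mu$ is clear. Otherwise $y$ and $\mu$ lie in the subtrees of distinct children $b,b'$ of $x$. If they still lie in the subtrees of distinct children after the step, nothing changes. If both lie in the subtree of one child $a$, then at least one of $b,b'$ was moved beneath $a$. That node took part in no other link, so its subtree has the same elements as before and contains exactly one of $y,\mu$. Hence $\ell_y(t+1)=a$, proving the claim.

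Let $Z$ be the set of all nodes $\ell_y(t)$, over all high $y$ and all $t$. Suppose that $x\le\mu$ is the parent of a high element $y$ in state $t_0$. Then $\ell_y(t_0)\le x\le\ell_y(T)$. From $t_0$ on, $x$ is an ancestor of $y$, and by the claim $\ell_y$ moves only between consecutive ancestors of $y$. It cannot skip $x$, so $x\in Z$.

For $x\in Z$, let $\sigma(x)$ be the last state in which some $\ell_y$ equals $x$. Take $x<x'$ in $Z$, and follow an $\ell_y$ that equals $x$ in state $\sigma(x)$. There are two cases.

- It later equals $x'$. Then $\sigma(x')>\sigma(x)$.
- In some later state $t$, it has just moved from a node smaller than $x'$ to a child larger than $x'$. Then $x'$ is not on the path from $\bot$ to $\mu$ in state $t$, and so it was not on that path earlier. Again $\sigma(x')>t>\sigma(x)$.

Thus $\sigma$ is injective and $|Z|\le T+1$. Since $\bot\in Z$, at most $T$ elements lie in $Z$.

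The pairs $(u,v)$ with $X_u<\theta<X_v$ have distinct parents $u$, so there are at most $T$ of them. Integrating over $\theta\in[0,1]$ gives $\Gamma\le T$. ∎

The next two proofs use the following observation. A history of a deterministic scheduler occurs exactly when the keys agree with its outcomes. Under laziness, the only tests so far that involve a single element are failed probes. Ignoring ties, we obtain:

> **(∗)** If $u$ is single after a history, then, given that history and all other keys, $X_u$ is uniform on $I(u)$. If $u,v$ are single and have not been probed against each other, then, given the history and the remaining keys, $(X_u,X_v)$ is uniform on $I(u)\times I(v)$.

Also, fix all keys except $X_u$. The runs for two values of $X_u$ agree until $u$ is paired in one of them, because the first test with different outcomes is a probe involving $u$.

**Proof of Lemma 2.** Fix $u$ and the other keys. Suppose that for $X_u=z$, the element $u$ is paired as the smaller member by time $\tau$. The same then holds for every $z'<z$. Indeed, an earlier probe that fails for $z$ and succeeds for $z'$ must have the form $(u,v)$. If there is no such probe, the original pairing occurs. A symmetric statement holds for pairing as the larger member.

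So there are $0\le\alpha\le\beta\le1$ such that, at time $\tau$, the element $u$ is a smaller member if $X_u<\alpha$, a larger member if $X_u>\beta$, and single otherwise. All values in $(\alpha,\beta)$ give the same history, in which $I(u)=(\alpha,\beta)$.

Put $g_u=1/2-X_u$ for a smaller member, $g_u=X_u-1/2$ for a larger member, and $g_u=0$ for a single element. Then $\sum_u g_u$ is the sum of the gaps so far, which is at most $\Gamma$. Integrating over $X_u$,
$$2\,\mathbb E g_u=\alpha(1-\alpha)+\beta(1-\beta)\ \ge\ (\beta-\alpha)(\alpha+1-\beta)\ \ge\ \eta\,\Pr[u\text{ is biased at }\tau].$$
Average over the other keys and sum over $u$. ∎

**Proof of Lemma 3.** We divide the successful probes $(u,v)$ up to $\tau$ into four cases. Intervals are taken just before the probe.

*Case 1: $|I(u)|<\eta$ or $|I(v)|<\eta$.* Fix an element and all other keys. The histories in which it is single are prefixes of one another, so its possible intervals are nested. The probability that it is ever single with an interval shorter than $\eta$ is therefore at most $\eta$. This case contributes at most $\eta n$ in expectation.

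*Case 2: $X_u<2\eta$ or $X_v>1-2\eta$.* This contributes at most $4\eta n$. Cases 1 and 2 together contribute at most $n/4$.

*Case 3: one of $X_v-X_u$, $X_u-lo(u)$ and $hi(v)-X_v$ is at least $\delta$.* Condition on the history through the successful probe and on all keys but $X_u$. By (∗), $X_u$ is uniform between $lo(u)$ and $\min(hi(u),X_v)$. So the conditional mean of $X_u-lo(u)$ is at most that of the gap. The same argument applies to $hi(v)-X_v$. Summed over all pairs, each of the three quantities thus has expectation at most $\mathbb E\Gamma$. This case contributes at most $3\,\mathbb E\Gamma/\delta$.

*Case 4: none of the above.* Here $lo(u)\ge2\eta-\delta\ge\eta$ and likewise $hi(v)\le1-\eta$. Both interval lengths therefore lie in $[\eta,1-\eta]$.

There was no earlier probe $(u,v)$, as it would have succeeded. An earlier probe $(v,u)$ would give $hi(u)\le X_v$ and hence $|I(u)|<2\delta\le\eta$, which is Case 1. So the probe is critical, and $X_u<lo(u)+\delta$ and $X_v>hi(v)-\delta$.

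Whether a probe is critical depends only on the history and the keys other than $X_u,X_v$. By (∗), a critical probe satisfies the last two inequalities with probability at most $(\delta/\eta)^2=400\delta^2$. This case contributes at most $400\delta^2\,\mathbb EQ_\tau$. ∎

**Proof of Theorem 2.** It suffices to treat deterministic schedulers. Parts 1 and 2 extend to randomized ones by averaging over the random bits. Part 3 extends by Hölder's inequality, in the form $(\mathbb EA)^{2/3}(\mathbb EB)^{1/3}\ge\mathbb E[A^{2/3}B^{1/3}]$.

Let $\bar T=\mathbb ET\ge1$. If $\bar T>n/1920$, all three parts hold, since $N\ge n/2$. Otherwise let $\tau$ be the end of step $\lfloor4\bar T\rfloor$, or the end of the run if that comes first. By Markov's inequality, $\mathbb EM_\tau\ge3n/8$.

Apply Lemma 3 with $\delta=48\bar T/n\le1/40$. Lemma 1 gives $3\,\mathbb E\Gamma/\delta\le n/16$. Hence $400\delta^2\,\mathbb EQ_\tau\ge n/16$, and so
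$$\bar T^{\,2}\,\mathbb EQ_\tau\ge2^{-24}n^3. \tag{1}$$
Part 3 follows from $Q_\tau\le N$.

For part 1, first use $Q_\tau\le4p\bar T$ in (1). This gives $\bar T=\Omega(n/p^{1/3})$.

Next, a critical probe is made by the goal of a biased element, and that goal makes only one test in the step. At the end of the step, the element is either still biased or has just been paired. Applying Lemma 2 at the end of each step gives
$$\mathbb EQ_\tau\le4\bar T\cdot40\bar T+n .$$
With (1), this yields $\bar T=\Omega(n^{3/4})$ and proves part 1.

For part 2, charge each critical probe to the first pairing that involves one of its two elements. Unless the two are paired with each other, the other element is biased just after that pairing. Any two elements have at most one critical probe between them. So the $j$-th pairing, at time $\tau_j$, is charged at most $2B_{\tau_j}+1$ times. Lemma 2 gives
$$\mathbb EQ_\tau\le\frac n2\,(80\bar T+1),$$
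and (1) yields $\bar T=\Omega(n^{2/3})$. ∎

### 7.3 The Lazy Scheduler

Put $S=nL/h$. Since $h^4\le n$, we have $hK\le S$. Also $mq\le n/h$. We begin with two probabilistic facts.

**Regular batches.** Apply Hoeffding's inequality at each multiple of $1/2$, with deviation $q/2$ and failure probability $2e^{-L/2}$. With high probability, for every batch and every $z\in[0,h]$,
$$\bigl|\#\{\text{keys of the batch below }z\}-zq\bigr|\le q. \tag{2}$$
We fix such keys, so that only the draws are random. An interval of length $\lambda$ contains at most $(\lambda+2)q$ keys of any batch.

During a meeting at position $s$, as long as no quota $q$ has been exceeded, $U$ has lost at most $(s-2)q$ elements and $V$ retains at least $(s+2)q$. By (2), for $z\in[0,h]$,
$$
\begin{aligned}
\#\{\text{live }u\in U:X_u<z\}&\ge(z-s+1)q,\\
\#\{\text{live }v\in V:X_v>z\}&\ge(s-z+1)q.
\end{aligned} \tag{3}
$$

Call $(u,v)\in U\times V$ *feasible* if both are live and $X_u<X_v$. If $F$ choices are feasible, the next draw succeeds with probability $\pi=F/K^2$. This probability never increases during a meeting. Taking $z=s$ in (3) gives $\pi\ge1/h^2$.

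**Concentration.** Let $Y_1,Y_2,\dots$ be indicators, and let $y_j$ be the probability that $Y_j=1$ given the past. With probability at least $1-2e^{-L/2}$, all initial partial sums satisfy
$$\sum Y_j\le2\sum y_j+L/2,\qquad \sum y_j\le2\sum Y_j+L. \tag{4}$$
This follows from the maximal inequality for the nonnegative supermartingales
$$\exp\Bigl(\sum Y_j-(e-1)\sum y_j\Bigr)\quad\text{and}\quad\exp\Bigl((1-e^{-1})\sum y_j-\sum Y_j\Bigr).$$
We use (4) for polynomially many sequences. For large $C$, all these uses hold together with high probability, and we assume that they do.

**Proof of Lemma 4.** We proceed by induction over the rounds. Suppose that a meeting starts a round after $j$ draws. It has fewer than $q-L$ pairs, so by (4) the success probabilities of those draws sum to at most $2q$. Thus $j\le2qh^2$, and if $j>0$ the current probability is at most $2q/j$.

The new round therefore has at most $3h^2$ draws, whose success probabilities sum to at most $3$. By (4), it forms at most $6+L/2\le L$ pairs. So the quota is not exceeded. Each round multiplies $j$ by at least $1+1/q$, and hence a meeting has $O(q\log n)$ rounds.

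To execute a round, generate its draws in advance. Schedule each draw one step after the last of the earlier draws in the round that share an element with it. This has the same result as executing the draws in order, and simultaneous probes are disjoint.

The number of steps is the length of the longest subsequence in which consecutive draws share an element. The expected number of such subsequences of length $L$ is at most
$$(3h^2)^L(2/K)^{L-1}=3h^2(6/L)^{L-1}.$$
So, with high probability, every round takes at most $L$ steps.

A stage has at most $h$ meetings, which together make at most $3h^3\le3p$ probes at a time. Limiting the threads to $p$ costs a factor of three. There are at most $m+h$ stages, so all meetings take
$$O\bigl((m+h)\,qL\log n\bigr)=\tilde O(n/h)$$
steps.

The partner of $U_i$ at position $s$ is $V_{i+2s-h}$. Thus only batches with index at most $h$ or greater than $m-h$ ever lack a partner. Call these at most $4h$ batches *marginal*. Every other batch sets aside at most $hL+5q=6q$ elements. The total set aside is at most $2K+4hK+12mq=O(S)$.

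Any two siblings that may be linked can be linked lazily in $O(1)$ steps, by testing one orientation and then, if necessary, the other. Pairing the elements set aside therefore takes $O(S)$ steps. Activations and drops take $O(n/p+1)$ more. ∎

**Proof of Lemma 5.**

*The intervals are correct.* Apply (4) to the indicators that a draw pairs a given element. While the element is live, its probabilities of being paired sum to at most $L$.

Let a $U$-batch have radius $W$ at position $s$. If it has taken part in fewer than $W$ stages, then $s\le3W$, so all its keys are at least $s-3W$.

Otherwise its last $W$ stages contained more than $hKL/W$ draws. Suppose that a live element has key at most $s-2W$. By (3), each of those draws would have paired it with probability at least $Wq/K^2=W/(hK)$. These probabilities sum to more than $L$, a contradiction.

So all live keys of the batch are at least $s-3W$. Symmetrically, the live keys of a $V$-batch of radius $W$ are at most $s+3W$. Since $X_u<X_v$ in a pair, its interval contains both keys.

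*Few pairs cover any point.* Say that a pair from a meeting *covers* $z$ if $X_u<z\le X_v$. The number of such pairs is the number of $U$-keys below $z$ paired in meetings, minus the corresponding number of $V$-keys. By (2), this is at most $2mq$ plus the number of elements set aside. It is therefore $O(S)$.

*Likely draws cover long intervals.* Define the *width* of a draw as $\omega=h\sqrt\pi$, so that $F=\omega^2q^2$. We claim that, for an integer $x\in[0,h]$ and given $32\le w\le R$,
$$\sum_{\substack{\text{draws with }\omega>w\\ \text{and }|s-x|\le R}}\pi\;=\;O\bigl((R/w+\log n)\,S\bigr). \tag{5}$$
We will need only polynomially many choices of $x,w,R$.

Consider a draw in this sum. At most $(\omega/2+2)^2q^2\le F/2$ feasible choices have both keys within $\omega/4$ of $s$. Every other feasible choice has $X_u\le s-\omega/4$ or $X_v\ge s+\omega/4$. One of these conditions holds for at least $F/4$ choices.

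Suppose it is the first. Fix a live $u$ with $d=s-X_u\ge\omega/4\ge8$. By (3), it has at least $(d+1)q$ feasible partners. At most $(d/4+2)q$ of them, and hence at most half, lie within $d/4$ of $X_u$. The second condition is symmetric. Thus, with probability at least $\pi/8$, the draw forms a pair that covers all of
$$(s-d,\ s-3d/4)\quad\text{or}\quad(s+3d/4,\ s+d)$$
for some $w/4<d\le h$.

For each power of two $\rho\in[w/8,h]$, mark the multiples of $\rho/4$ within $R+2\rho$ of $x$. This marks $O(R/w+\log n)$ points. Each interval above contains a marked point, as we see by choosing $\rho<d\le2\rho$. Only $O((R/w+\log n)S)$ pairs cover a marked point. Applying (4) to the events that these draws form such a pair proves (5).

*Few intervals contain any point.* The assigned intervals have integer endpoints, so it suffices to consider an integer $x$. Pairs that contain an element set aside or an element of a marginal batch number $O(S)$. We count the others by their radius $r$.

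If $r<64\sqrt{6L}$, the pair was formed within $O(\sqrt L)$ of $x$. There are $O(\sqrt L\,mq)=O(S)$ such pairs.

Now fix a larger radius $r=2W$. By symmetry, it suffices to count the pairs whose $U$-batch has this radius. Put $w=W/\sqrt{6L}\ge32$. Such a pair was formed within $6W$ of $x$. Since the radius is minimal, the batch had $W$ preceding meetings, all within $7W$ of $x$, with at most $hKL/W$ draws in total.

Each of these meetings formed at least $q-L$ pairs. By (4) and $q\ge10L$, their draws have total success probability at least $Wq/3$. Draws of width at most $w$ account for at most
$$\frac{hKL}{W}\cdot\frac{w^2}{h^2}=\frac{Wq}{6}.$$
So the batch contributes at least $Wq/6$ to the sum (5) with $R=7W$.

That sum is $O(LS)$, and distinct $U$-batches have distinct draws. There are thus $O(LS/(Wq))$ such batches. Each forms at most $(12W+1)q$ pairs within $6W$ of $x$, which gives $O(LS)$ pairs for this radius. Summing over the $O(\log n)$ radii gives $O(L^2S)=\tilde O(n/h)$. ∎

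**Proof of Lemma 6.** Let $D=\tilde O(n/h)$ bound the number of intervals containing a point. Let $G$ be the power of two with $n/(2h)<G\le n/h$.

Build a balanced binary tree of *ranges* by splitting $[0,h]$ at integers until unit ranges remain. Assign each pair to the deepest range that contains its interval. The interval has length greater than one, so it contains the splitting point of that range. Each range thus receives at most $D$ pairs.

Working upwards, divide the pairs at each range into *groups* of $G/2$ pairs, and pass the remainder to the parent range. Nothing remains at the root, since $G$ divides $n$. There are at most $2h\le p$ groups. The groups of any one range have $O(D+G)$ elements, all with keys in that range.

The scheduler now proceeds in three phases. Each link takes $O(1)$ steps, including activations and the dropping of obsolete goals.

1. Use one thread per group to turn the group into a sorted path by ordinary merge sort. This takes $O(G\log n)$ steps.

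2. Join the groups into one tree by $merge2$. Then, while two group minima are siblings, link them. Each link increases the sum of the depths of the minima, so this takes $O(h^2)$ steps. The minima now form a path, which we call the *main path*. The rest of each group is a *tail* hanging from its minimum.

3. Process the ranges by increasing depth, with one thread per range. The thread merges the tails of its groups into the main path, one at a time.

To merge a tail, start at its group's minimum and link the main child with the tail child. The smaller of the two now has the larger as a child. If it also has a successor on its own path, link these two children, and continue in this way until one path is exhausted. Other tails stay attached to their minima.

Every link in this merge involves an element of the tail, so its smaller element lies in the thread's range. The thread therefore uses and creates only constraints $Leq(x,\cdot)$ with $x$ in its range. Threads for different ranges of the same depth do not conflict.

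The smaller elements of the links in one merge are distinct. Each is a group minimum, or belongs to a group of this range or of an ancestor range. So a merge has $O(h+(D+G)\log n)$ links. A range has $O(D/G+1)=\tilde O(1)$ groups, and there are $O(\log n)$ depths. Phase 3 thus takes $\tilde O(n/h)$ steps.

All elements now lie on the main path. Dropping the remaining goals takes $O(n/p+1)$ steps. ∎

**Proof of Theorem 3.** By Lemmas 4–6, the scheduler finishes in $\tilde O(n/h)$ steps with probability $1-O(n^{-2})$. If it exceeds a quota or this time bound, or cannot carry out its plan, it switches to making arbitrary links one at a time.

Every link increases the sum of all depths, so this fallback takes $O(n^2)$ steps and adds $O(1)$ to the expectation. Finally, $n/h=O(n/p^{1/3}+n^{3/4})$. ∎
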